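# When Can the Oracle Be Tracked? Optimal Regret for a Linear Bandit driven by a Marginally Stable or Unstable Linear Gaussian Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the linear bandit on the unit sphere whose reward is the output of a known Linear Gaussian Dynamical System (LGDS). For a stable system, regret against the Oracle that sees the state grows linearly. We ask which state matrices permit sublinear regret, and we answer this for every state matrix. The optimal regret is never worse than linear. It is $O(n^{5/6})$ when the spectral radius is one, and it is bounded for almost every unstable matrix, although the rewards then grow exponentially. For an unstable matrix, it is sublinear exactly when the Oracle's own actions observe every mode that outgrows the square root of the reward. For normal matrices we find the exact order, which is one of $1$, $n^{1/4}$, $\sqrt n$, $\sqrt n\log n$, $n^{5/6}$ and $n$. One algorithm with no tuning parameter attains all of these rates.

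**Index Terms.** Non-stationary bandits, Kalman filters, observability, unstable systems.

## I. Introduction

In a stochastic bandit [4], a learner repeatedly selects an action and observes only its reward, so each action must both earn reward and gather information. Gornet, Mo, and Sinopoli [1] studied a linear bandit whose parameter is the hidden state of a known LGDS with state matrix $\Gamma$. They measured regret against an *Oracle* that sees the state, concluded that regret must grow linearly, and proposed the methods Kalman-UCB and IDEA.

Their model allows any $\Gamma$, but the linear rate is derived for a state with bounded covariance. Without stability, two effects compete. Estimation errors are amplified, and exploration becomes more expensive as the rewards grow. However, the direction of a large state is easier to identify, and only the direction matters. This raises a question: *for which $\Gamma$ can the learner keep up with the Oracle, and at what rate?*

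Let $\rho$ be the spectral radius of $\Gamma$, and let $d_\mu$ be the number of eigenvalues of modulus $\mu$, counted with multiplicity. Our contributions are the following.

- We give an algorithm, Kalman-Polar, whose regret is $O(n)$ for every $\Gamma$ and $O(1)$ for almost every $\Gamma$ with $\rho>1$ (Theorem 1).
- We characterize when sublinear regret is possible: never if $\rho<1$, always if $\rho=1$, and exactly under a detectability condition if $\rho>1$ (Theorems 1–3).
- We determine the optimal order for every normal $\Gamma$ (Table I; Theorems 1, 2 and 4).
- We prove that IDEA has at least linear regret for every orthogonal $\Gamma$, where the optimal order is $n^{5/6}$ (Theorem 5).

**Table I: Order of the optimal regret for normal $\Gamma$**

| Spectral radius | Condition | Order |
|---|---|---|
| $\rho<1$ | none | $n$ |
| $\rho=1$ | $d_1=1$ | $\sqrt n\log n$ |
| $\rho=1$ | $d_1\ge2$ | $n^{5/6}$ |
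| $\rho>1$ | $d_\mu\ge2$ for some $\mu>\sqrt\rho$ | $n$ |
| $\rho>1$ | no such $\mu$, and $d_{\sqrt\rho}\ge2$ | $\sqrt n$ |
| $\rho>1$ | no such $\mu$, and $d_{\sqrt\rho}=1$ | $n^{1/4}$ |
| $\rho>1$ | no such $\mu$, and $d_{\sqrt\rho}=0$ | $1$ |

Section II states the problem. Sections III and IV examine it from the perspectives of the learner and the Oracle. Section V presents the algorithm, and Section VI proves the rates. Section VII discusses IDEA and examples, and Section VIII concludes.

### A. Works Related to the Proposed Question

The closest works are [1], its greedy predecessor [2], and [3], which treats an unknown system with $\rho\le1$. None of their regret guarantees is sublinear. Bandits driven by reflected Brownian motion [5] or stable autoregressions [6] have rewards of bounded scale and are evaluated by their regret per round. Variation budgets [7], [8] give sublinear regret when the total drift is sublinear, which fails here. The balance behind our exponent $5/6$ is related to the cube-root trade-off found in those two works.

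For a static parameter on the sphere, Rusmevichientong and Tsitsiklis [9] obtained the rate $\sqrt n$ by weighing estimation error against exploration orthogonal to the parameter; see also [10]. Our lower bounds adapt this idea to trajectories. Self-correcting exploration in the static problem is analyzed in [11], [12], and the scalar recursion in Theorem 4 is of that type. Lemma 6 is a variant of the log-determinant argument used in [13]. Finally, the Oracle's mean reward is the norm of the state, which connects our condition to state estimation from quadratic outputs [14].

**Notation.** Norms are Euclidean or operator norms. The relations $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the system, unless stated otherwise. For symmetric matrices they refer to the semidefinite order. The positive constants $C,\kappa$ may change between lines. We write $V_\mu$ for the real generalized eigenspace of the eigenvalues of modulus $\mu$, and $\Pi_\mu$ for its spectral projector. Symbols such as $V_{>1}$ and $\Pi_{>1}$ denote the corresponding sums.

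## II. Problem Formulation

The environment is
$$z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=\langle a_t,z_t\rangle+\eta_t,\tag{1}$$
where $z_0\sim\mathcal N(0,\Sigma_0)$, $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent. The learner knows $\Gamma,Q,\Sigma_0,\sigma$. For $t\ge1$, the action $a_t$ is measurable with respect to $\mathcal F_{t-1}$, which is generated by $X_1,\dots,X_{t-1}$ and any private randomness.

**Assumption 1.** The action set is the whole sphere $\mathbb S^{d-1}$, with $d\ge2$.

**Assumption 2.** The pair $(\Gamma,Q^{1/2})$ is controllable, $\Sigma_0\succ0$, and $\sigma>0$.

The Oracle plays $a_t^*=z_t/\|z_t\|$. Regret is $R_n=\sum_{t=1}^n\mathbb E r_t$, where
$$r_t=\|z_t\|-\langle a_t,z_t\rangle=\tfrac12\|z_t\|\,\|a_t-a_t^*\|^2.\tag{2}$$
Let $R_n^*$ be the infimum of $R_n$ over all policies, which may depend on $n$. Rates are stated for large $n$.

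Under any policy, the law of $z_t$ given $\mathcal F_{t-1}$ is $\mathcal N(\hat z_t,P_t)$, as computed by the Kalman filter [15]. Starting from $\tilde P_0=\Sigma_0$,
$$P_{t+1}=\Gamma\tilde P_t\Gamma^\top+Q,\qquad \tilde P_t=(P_t^{-1}+\sigma^{-2}a_ta_t^\top)^{-1}.$$
Put $p_t=\operatorname{tr}P_t$ and $Z_t=\mathbb E z_tz_t^\top$. Assumption 2 gives
$$0\prec P_t\preceq Z_t\asymp\sum_{s=0}^t\Gamma^s(\Gamma^s)^\top.\tag{3}$$
For $\rho>0$ we have $N_t\triangleq\|\Gamma^t\|\asymp t^{k-1}\rho^t$, where $k$ is the largest size of a Jordan block of modulus $\rho$.

**Remark 1.** If $\rho>1$, then $y=\Pi_{>1}z_0+\sum_{s\ge0}\Gamma^{-s-1}\Pi_{>1}\xi_s$ is a nondegenerate Gaussian vector in $V_{>1}$, where the inverse is taken on $V_{>1}$. Moreover,
$$z_t=\Gamma^ty+\zeta_t,\qquad \mathbb E\|\zeta_t\|^2\lesssim t^{2d-1},\tag{4}$$
because $\zeta_t=\Pi_{\le1}z_t-\sum_{s\ge t}\Gamma^{t-s-1}\Pi_{>1}\xi_s$.

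## III. Perspective 1: What Every Learner Must Pay

We first show that a trajectory which the actions barely see forces a large covariance. We then show that a large covariance forces regret.

**Lemma 1.** *Fix any actions and any vectors $h_0,\dots,h_t$ such that $\delta_s=h_{s+1}-\Gamma h_s$ vanishes for $s<d$. Then*
$$\frac{\|h_t\|^2}{p_t}\le h_t^\top P_t^{-1}h_t\lesssim\|h_0\|^2+\sum_{s<t}\|\delta_s\|^2+\sum_{1\le s<t}\langle a_s,h_s\rangle^2.\tag{5}$$
*In particular, $P_t\gtrsim I$.*

*Proof.* Suppose first that $\delta_s=Q^{1/2}v_s$. The measurement update raises $h_s^\top P_s^{-1}h_s$ by $\langle a_s,h_s\rangle^2/\sigma^2$. Put $F=[\,\Gamma\tilde P_s^{1/2}\ \ Q^{1/2}\,]$, so that $P_{s+1}=FF^\top$. Since $F^\top(FF^\top)^{-1}F\preceq I$,
$$h_{s+1}^\top P_{s+1}^{-1}h_{s+1}\le h_s^\top\tilde P_s^{-1}h_s+\|v_s\|^2.$$
Summing gives (5) with $v_s$ in place of $\delta_s$.

In general, controllability produces each $\delta_s$ from inputs of size $O(\|\delta_s\|)$ at times $s-d+1,\dots,s$. This changes at most $d$ intermediate vectors, each by $O(\|\delta_s\|)$, and leaves $h_0$ and $h_t$ fixed. Hence (5) holds.

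For $t>d$, taking $h_0=\dots=h_{t-1}=0$ gives $P_t\gtrsim I$. For $t\le d$, use compactness of the action set. ∎

Inequality (5) is deterministic, so $h$ may depend on the hidden trajectory. We will combine it with the following consequence of (2):
$$\langle a_s,h_s\rangle^2\le2\langle a_s^*,h_s\rangle^2+4r_s\|h_s\|^2/\|z_s\|.\tag{6}$$

**Lemma 2.** *Let $\ell_t=r_t+\min\{1,p_{t+1}/\|z_t\|\}$. Every policy satisfies*
$$R_n\gtrsim\sum_{t=1}^n\mathbb E\ell_t\gtrsim\sum_{t=1}^n\mathbb E\frac1{1+\|z_t\|}.\tag{7}$$

*Proof.* Condition on $\mathcal F_{t-1}$. Let $b_0$ be a top eigenvector of $\tilde P_t$ with $\|b_0\|^2=\|\tilde P_t\|$. Then $b_0^\top P_t^{-1}b_0\le1$, $|\langle a_t,b_0\rangle|\le\sigma$, and $p_{t+1}\lesssim1+\|b_0\|^2$.

If $\|b_0\|\ge2\sigma$, let $b$ be the projection of $b_0$ onto $a_t^\perp$. Otherwise, let $b$ be any unit vector in $a_t^\perp$. Since $P_t\gtrsim I$, rescaling $b$ by a constant gives
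$$b\perp a_t,\qquad bb^\top\preceq P_t,\qquad\|b\|^2\gtrsim1+p_{t+1}.$$
We may therefore represent $z_t$ as $x+\gamma b$, with $\gamma\sim\mathcal N(0,1)$ independent of $x$. Also,
$$r_t\ge\frac{\|z_t\|^2-\langle a_t,z_t\rangle^2}{2\|z_t\|}\ge\frac{\langle b,z_t\rangle^2}{2\|b\|^2\|z_t\|}.$$
Restricting to the event $\{1\le|\gamma|\le2,\ \gamma\langle b,x\rangle\ge0\}$ yields
$$\mathbb E[r_t\mid x]\gtrsim\frac{\|b\|^2}{\|x\|+\|b\|}\overset{(a)}{\gtrsim}\mathbb E\left[\frac{\|b\|^2}{\|z_t\|+\|b\|}\,\Big|\,x\right],$$
where (a) uses $\|x\|+\|b\|\le(1+|\gamma|)(\|z_t\|+\|b\|)$. The last integrand is $\gtrsim\min\{1,p_{t+1}/\|z_t\|\}$. This proves the first inequality in (7), and $p_{t+1}\gtrsim1$ gives the second. ∎

## IV. Perspective 2: What the Oracle's Actions Observe

By (6), any information beyond that carried by the Oracle's actions costs regret. To describe the free information, set $L=d+d^2$ and define $M(z)\in\mathbb R^{d^2\times d}$ by
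$$M(z)x=\big(\langle\Gamma^jz,\Gamma^jx\rangle\big)_{j=d}^{L-1}.$$
Up to row scaling, $M(z)$ is the observability matrix of the Oracle's actions along the noiseless trajectory from $z$. By Cayley–Hamilton for $\Gamma\otimes\Gamma$, these $d^2$ terms linearly determine all later terms of the sequence.

Suppose $\rho>1$. Lemma 2 shows that errors of size $\sqrt{\|z_t\|}$ cost constant regret per round. We therefore call a modulus $\mu$ with $d_\mu>0$ *fast* if $\mu>\sqrt\rho$, and write $\Pi_F=\Pi_{>\sqrt\rho}$.

**Definition 1.** A matrix $\Gamma$ with $\rho>1$ is *Oracle-detectable* if, for Lebesgue-almost every $y\in V_{>1}$,
$$\phi_t(y)\triangleq\max_{x\ne0}\frac{\|\Pi_Fx\|^2}{\|x\|^2+\|M(\Gamma^ty)x\|^2/N_t}\longrightarrow0 .$$

This condition depends only on $\Gamma$ and looks at one window of rounds at a time. The next lemma shows that when it fails, some perturbation stays hidden throughout the past.

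**Lemma 3.** *Let $y\in V_{>1}$ satisfy $\phi_t(y)\not\to0$. Then there is $\theta\in(0,1)$ such that, for every large $t$, some $h$ satisfies*
$$\|\Gamma^th\|^2\gtrsim N_t,\qquad \frac{\|\Gamma^sh\|^2}{N_s}+\frac{\langle\Gamma^sy,\Gamma^sh\rangle^2}{N_s^2}\lesssim\theta^{t-s}\quad(0\le s\le t).\tag{8}$$
*Here the constants may depend on $y$. If $\Gamma$ is diagonalizable over $\mathbb C$, then $\phi_t(y)\not\to0$ exactly when some $h$ and some fast $\mu$ satisfy*
$$\|\Gamma^sh\|\asymp\mu^s,\qquad\langle\Gamma^sy,\Gamma^sh\rangle=O\big((\mu\sqrt\rho)^s\big).\tag{9}$$

*Proof.* Removing the $V_0$ component of $x$ changes neither $\Pi_Fx$ nor $M(\cdot)x$. We may thus work on $V=V_{>0}$, where $\Gamma$ is invertible.

Let $\mathcal E$ be the span of the sequences $(\langle\Gamma^sz,\Gamma^sx\rangle)_{s\ge0}$ with $z,x\in V$. The shift $\tau$ is invertible on this finite-dimensional space, so the Euclidean norm of entries $d,\dots,L-1$ is a norm on it. Put $\Psi h=(\langle\Gamma^sy,\Gamma^sh\rangle)_s$. Then
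$$\|M(\Gamma^ty)\Gamma^th\|=\|\tau^t\Psi h\|.$$
Let $\Psi_\nu h$ be the spectral component of $\Psi h$ for the eigenvalues of $\tau$ of modulus $\nu$.

For a fast $\mu$, set $\nu=\mu\sqrt\rho$ and
$$K_\mu=\{h\in V:\ \Pi_{\mu'}h=0\text{ for }\mu'>\mu,\ \ \Psi_{\nu'}h=0\text{ for }\nu'>\nu\}.$$
Let $\omega_\mu(t)$ be the least $\omega\ge0$ such that
$$N_t\|\Gamma^t\Pi_\mu h\|^2\le\omega\|\tau^t\Psi_\nu h\|^2\quad\text{for all }h\in K_\mu,$$
with $\omega_\mu(t)=\infty$ if there is none.

On $V_\mu$, the map $\Gamma/\mu$ is a unipotent map times a commuting map whose positive and negative powers are bounded. Hence $\|\Gamma^t\Pi_\mu h\|^2$ is comparable to $\mu^{2t}$ times a quadratic form with coefficients polynomial in $t$. The same holds for $\tau$, and the exponentials cancel because $\rho\mu^2=\nu^2$. So either $\omega_\mu\equiv\infty$, or
$$\omega_\mu(t)\asymp t^{k-1}\operatorname{tr}\big(G_2(t)^{-1}G_1(t)\big)$$
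for polynomial Gram matrices $G_1,G_2$ on $K_\mu$ modulo the kernel of $\Psi_\nu$. This expression is rational in $t$. Consequently, either $\omega_\mu\to0$ or $\liminf\omega_\mu>0$.

*Case 1: every $\omega_\mu$ tends to zero.* Take $x=\Gamma^th$ with $\|x\|\le1$ and $\|\tau^t\Psi h\|\le\sqrt{N_t}$, and fix a fast $\mu$. Running backward from time $t$, all components $\Pi_{\mu'}h$ with $\mu'>\mu$ and $\Psi_{\nu'}h$ with $\nu'>\nu$ are $O(e^{-\epsilon t}\mu^{-t})$ for some $\epsilon>0$. So $h$ lies within $O(e^{-\epsilon t}\mu^{-t})$ of some $h'\in K_\mu$. It follows that
$$\|\Gamma^t\Pi_\mu(h-h')\|=o(1),\qquad\|\tau^t\Psi_\nu h'\|\lesssim\sqrt{N_t}.$$
Thus $\|\Pi_\mu x\|\lesssim\sqrt{\omega_\mu(t)}+o(1)$ uniformly in $x$, and $\phi_t(y)\to0$.

*Case 2: some $\liminf\omega_\mu$ is positive.* For large $t$, choose $h\in K_\mu$ with
$$\|\Gamma^t\Pi_\mu h\|^2=N_t,\qquad\|\tau^t\Psi_\nu h\|\lesssim N_t.$$
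Take $h$ of least norm among the elements of $K_\mu$ with these same two components. With $\alpha=\sqrt\rho/\mu=\rho/\nu<1$, we get $\|h\|\lesssim t^C\alpha^t$. Running backward and using $N_t\le N_sN_{t-s}$,
$$\frac{\|\Gamma^s\Pi_\mu h\|}{\sqrt{N_s}}+\frac{\|\tau^s\Psi_\nu h\|}{N_s}\lesssim(1+t-s)^C\alpha^{t-s}.$$

Choose $\theta_0\in(\alpha,1)$ so that all smaller moduli of $\Gamma$ and $\tau$ lie below $\theta_0\mu$ and $\theta_0\nu$, respectively. Running forward, the smaller components contribute $\lesssim(\theta_0/\alpha)^s\|h\|\lesssim t^C\theta_0^t$ to the corresponding ratios. This proves (8). Taking $x=\Gamma^th$ also shows that $\phi_t(y)\not\to0$.

If $\Gamma$ is diagonalizable, so is $\tau$, and no polynomial factors occur. Case 2 then holds exactly when some $K_\mu$ contains an $h$ with $\Pi_\mu h\ne0$. This is (9). ∎

## V. Adding a Polar Perturbation

We want actions that retain the Oracle's information while also observing every direction. Adding the polar factor of the observability matrix achieves both. Let $E$ be the orthogonal projector onto $(\ker\Gamma^d)^\perp$, which is the row space of $\Gamma^j$ for every $j\ge d$.

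> **Algorithm 1: Kalman-Polar.** At each $t\in\mathcal T=\{1,1+L,1+2L,\dots\}$:
>
> 1. *Perturbation.* Compute a polar decomposition $M(\hat z_t)=UH$, with $H=(M(\hat z_t)^\top M(\hat z_t))^{1/2}$ and $U^\top U=E$. For $d\le j<L$, let $w_j$ be the least-norm vector such that $w_j^\top\Gamma^j$ is the row of $U$ indexed by $j$. For $j<d$, let $w_j=0$.
> 2. *Action Selection.* For $0\le j<L$, set $v_j=\Gamma^j\hat z_t+\sqrt{p_t}\,w_j$ and play $a_{t+j}=v_j/\|v_j\|$. Play any action if $v_j=0$.
> 3. *Observation and Update.* Observe the rewards and update the Kalman filter.

Put $m_t^2=\|\Gamma^d\hat z_t\|^2+p_t$. Then $1+\mathbb E[\|z_{t+d}\|^2\mid\mathcal F_{t-1}]\lesssim m_t^2$. The conditional Jensen and Markov inequalities give
$$\mathbb E\frac1{m_t}\lesssim\mathbb E\frac1{1+\|z_{t+d}\|},\qquad\mathbb P(m_t\le x)\le2\,\mathbb P(\|z_{t+d}\|\le Cx).\tag{10}$$

**Lemma 4.** *Under Kalman-Polar, for $t\in\mathcal T$ and $M=M(\hat z_t)$,*
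$$P_{t+L}\preceq\Gamma^LG_t^{-1}(\Gamma^L)^\top+CI,\qquad G_t\triangleq P_t^{-1}+\kappa\,\frac{M^\top M+p_tI}{m_t^2}.\tag{11}$$
*In particular, $p_{t+L}\lesssim\min\{p_t,m_t^2/p_t\}\le m_t$.*

*Proof.* Condition on $\mathcal F_{t-1}$, which fixes the actions of the block. The matrix with rows $v_j^\top\Gamma^j$, $d\le j<L$, is $B=U(H+\sqrt{p_t}I)$. Hence
$$B^\top B=H^2+2\sqrt{p_t}H+p_tE\succeq M^\top M+p_tE.$$

The observations $\|v_j\|X_{t+j}/m_t$, $d\le j<L$, form a vector $Bz_t/m_t+\vartheta$, and $z_{t+L}=\Gamma^Lz_t+\vartheta'$. The noise $(\vartheta,\vartheta')$ is independent of $z_t$. Its covariance is at most $CI$, since $\|v_j\|\lesssim m_t$ for $j\ge d$. Replacing this covariance by $CI$ can only increase the error covariance of a fixed affine estimator. The estimator that is optimal after this replacement proves (11) with $G_t$ replaced by
$$G'=P_t^{-1}+(M^\top M+p_tE)/(Cm_t^2).$$

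By (3), $\Pi_0P_t\Pi_0^\top\lesssim I$. Therefore $I\lesssim E+\Pi_0^\top\Pi_0\lesssim E+P_t^{-1}$. With $D=p_t/m_t^2$ and $\kappa$ small, this gives $G_t\preceq(1+D)G'$. Since $G_t\succeq\kappa DI$, we obtain $G'^{-1}\preceq G_t^{-1}+I/\kappa$, which proves (11). The last claim follows using $1\lesssim p_t\le m_t^2$. ∎

Lemma 4 also applies to individual modes. Let $\Pi$ be a sum of projectors $\Pi_\mu$. Regard $P_t^\Pi=\Pi P_t\Pi^\top$ and $A=\Gamma^L$ as maps on the range of $\Pi$. If
$$\|Mx\|^2+p_t\|x\|^2\gtrsim q\|\Pi x\|^2\quad\text{for all }x,$$
then
$$P_{t+L}^\Pi\preceq A\big((P_t^\Pi)^{-1}+\kappa\,q\,m_t^{-2}I\big)^{-1}A^\top+CI.\tag{12}$$
Indeed, $P_t^{-1}\succeq\Pi^\top(P_t^\Pi)^{-1}\Pi$, and $G_t\succeq\Pi^\top G\Pi$ implies $\Pi G_t^{-1}\Pi^\top\preceq G^{-1}$ for $G\succ0$. The choice $q=p_t$ is always allowed.

**Lemma 5.** *Kalman-Polar satisfies*
$$R_n\lesssim1+\sum_{t\in\mathcal T,\ t\le n}\mathbb E\min\{1,p_t/m_t\}.\tag{13}$$

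*Proof.* Condition on $\mathcal F_{t-1}$ with $t\in\mathcal T$. For $0\le j<L$, put $z=z_{t+j}$ and $\Delta=z-v_j$, so that $\mathbb E\|\Delta\|^2\lesssim p_t$. By (2),
$$r_{t+j}\le\min\left\{2\|z\|,\frac{2\|\Delta\|^2}{\|z\|}\right\}\le\frac{4\|\Delta\|^2}{\|z\|+\|\Delta\|}.$$
Since $\Gamma$ is invertible on the range of $\Gamma^d$, we have $m_t\lesssim\|z\|+\|\Delta\|+\sqrt{p_t}$. Thus $m_tr_{t+j}\lesssim\|\Delta\|^2+\sqrt{p_t}\|\Delta\|$, and the conditional regret of the block is $\lesssim p_t/m_t$.

Next, $\chi=\|\hat z_{t+L}-\Gamma^L\hat z_t\|$ satisfies $\mathbb E\chi^2\lesssim p_t$, and $m_t\lesssim m_{t+L}+\chi+\sqrt{p_t}$. Using $m_{t+L}\ge\sqrt{p_{t+L}}$,
$$m_t\,\frac{p_{t+L}}{m_{t+L}}\lesssim p_{t+L}+(\chi+\sqrt{p_t})\sqrt{p_{t+L}}.$$
The value $p_{t+L}$ is known at the start of the block, so Lemma 4 gives
$$\mathbb E\left[\frac{p_{t+L}}{m_{t+L}}\,\Big|\,\mathcal F_{t-1}\right]\lesssim\frac{\sqrt{p_tp_{t+L}}}{m_t}\lesssim\min\left\{1,\frac{p_t}{m_t}\right\}.$$
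Summing over blocks proves (13). ∎

The final lemma handles modes that grow at most polynomially.

**Lemma 6.** *Let $A$ have spectral radius at most one, with Jordan blocks of size at most $k\ge1$ on the unit circle. Suppose that $Y_i\succ0$, $D_i\ge0$, $\beta>0$ and*
$$Y_{i+1}\preceq A(Y_i^{-1}+D_iI)^{-1}A^\top+\beta I.$$
*Then, for $0<\epsilon\le1$ and with a constant depending only on $A$ and $k$,*
$$\sum_{i\le n:\ \|Y_i\|\ge\beta\epsilon^{1-2k}}\min\{1,D_i\|Y_i\|\}\lesssim\epsilon n+\log(1+\|Y_1\|/\beta).$$

*Proof.* Rescale so that $\beta=1$. Scale the Jordan basis by powers of $\epsilon$ in the blocks on the unit circle, and by fixed factors in the other blocks. This gives a symmetric $\Omega$ with
$$\epsilon^{2k-2}I\lesssim\Omega\preceq I,\qquad A^\top\Omega A\preceq(1+\epsilon)^2\Omega.$$
The potential $\Phi(Y)=\log\det(I+\epsilon\Omega Y)$ is nonnegative and increasing, and $\Phi(AYA^\top+I)\le\Phi(Y)+C\epsilon$.

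Let $v$ be a unit top eigenvector of $Y$, with eigenvalue $\lambda$. Then
$$Y'\triangleq(Y^{-1}+DI)^{-1}\preceq Y-\frac{D\lambda^2}{1+D\lambda}vv^\top.$$
The rank-one determinant formula gives
$$\Phi(Y)-\Phi(Y')\ge\frac{D\lambda^2}{1+D\lambda}\,v^\top\big((\epsilon\Omega)^{-1}+Y\big)^{-1}v\ge\frac{D\lambda}{1+D\lambda}\cdot\frac{\lambda}{C\epsilon^{1-2k}+\lambda}.$$
Summing over $i$ proves the claim. ∎

## VI. Optimal Regret Rates

In this section $R_n$ is the regret of Kalman-Polar. In proofs of upper bounds, time indices lie in $\mathcal T$.

### A. Arbitrary and Generic Systems

**Theorem 1.** *For every $\Gamma$, $R_n\lesssim n$. If $\rho<1$, then $R_n^*\asymp n$. Outside a proper algebraic subset of $\mathbb R^{d\times d}$, every $\Gamma$ with $\rho>1$ has $R_n\lesssim1$.*

*Proof.* The first claim follows from (13). The second follows from (7), since $\mathbb E\|z_t\|$ is bounded when $\rho<1$.

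Consider the set of $\Gamma$ for which the matrices $(\Gamma^j)^\top\Gamma^j$, $d\le j<L$, fail to span the symmetric matrices. This set is algebraic. To see that it is proper, take distinct prime eigenvalues $\lambda_i$ and independent eigenvectors $v_i$ with positive entries. In this basis the associated forms have entries $(\lambda_i\lambda_l)^j\langle v_i,v_l\rangle$. The products with $i\le l$ are distinct, so the forms span by the Vandermonde determinant.

Outside this set, $M(z)x=0$ implies $zx^\top+xz^\top=0$, and hence $z=0$ or $x=0$. By compactness, $\|M(z)x\|\gtrsim\|z\|\|x\|$. Lemma 4 now gives $p_t\lesssim1$. By (3), some unit linear functional of $z_{t+d}$ has standard deviation $\gtrsim\rho^t$. Therefore (10) gives $\mathbb E[1/m_t]\lesssim t\rho^{-t}$, and the sum in (13) converges. ∎

For a generic unstable system, then, the expected total loss over all time is finite.

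### B. Spectral Radius One

**Theorem 2.** *Let $\rho=1$.*

*(i) If $d_1=1$, then $R_n\asymp R_n^*\asymp\sqrt n\log n$.*

*(ii) If $d_1\ge2$, then $R_n\lesssim n^{5/6}$. If $\Gamma$ is also normal, then $R_n^*\gtrsim n^{5/6}$.*

*Proof of (i).* The one-dimensional component $\Pi_1z_t$ has variance $\asymp t$. The remaining component has bounded second moment. By joint Gaussianity, this remains true conditionally on any value of $\Pi_1z_t$ of size at most $\sqrt t$. Hence
$$\mathbb E(1+\|z_t\|)^{-1}\asymp\log(t+1)/\sqrt t,$$
and (7) gives the lower bound.

The sequence $\langle\Gamma^jz,\Gamma^jx\rangle$ converges to $\langle\Pi_1z,\Pi_1x\rangle$, and this limit is a fixed linear function of $M(z)x$. Thus $\|M(z)x\|\gtrsim\|\Pi_1z\|\|\Pi_1x\|$. Apply (12) to $\Pi_1$ with $q_t=\|\Pi_1\hat z_t\|^2+p_t$, and apply (3) to the stable modes. This gives
$$p_{t+L}\lesssim1+\|\Pi_{<1}\hat z_t\|^2/q_t.$$
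By conditional Jensen, $\Pi_{<1}\hat z_t$ has uniformly sub-Gaussian tails, and
$$\mathbb E[1/q_t]\lesssim\mathbb E(1+\|\Pi_1z_t\|^2)^{-1}\lesssim t^{-1/2}.$$
In particular, $\|\Pi_{<1}\hat z_t\|^2\le C\log(t+1)$ except with probability $1/t$. Using (10) and $m_{t+L}\gtrsim1$, the summand of (13) at time $t+L$ is $\lesssim\log(t+1)/\sqrt t$.

*Upper bound in (ii).* Apply Lemma 6 to (11), with $D_t=\kappa p_t/m_t^2$ and $\epsilon=n^{-1/3}$. Note that $D_t\|P_t\|\gtrsim(p_t/m_t)^2$. By Cauchy–Schwarz, blocks with $p_t\ge Cn^{(2k-1)/3}$ contribute $\lesssim\sqrt{n\cdot\epsilon n}=n^{5/6}$ to (13). The other blocks contribute at most
$$\sum_{t\le n}\min\{1,\,Cn^{(2k-1)/3}\,\mathbb E[1/m_t]\}.$$

If $k=1$, then $\Pi_1z_t$ has covariance $\asymp tI$ in dimension at least two. So $\mathbb E[1/m_t]\lesssim t^{-1/2}$, and the sum is $O(n^{5/6})$.

If $k\ge2$, then $\|Z_t\|\asymp t^{2k-1}$, so $\mathbb E[1/m_t]\lesssim t^{1/2-k}\log(t+1)$. Each term with $t>n^{5/6}$ is $O(n^{-1/4}\log n)$, and the sum is again $O(n^{5/6})$.

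*Lower bound in (ii).* Fix any policy and a window $[t_0,t_0+T]\subset[n/2,n]$ with $2\le T\le n^{1/3}$. For a suitable $C$, with probability at least $3/4$, all $s$ in the window satisfy
$$C^{-1}\sqrt n\le\|z_s\|\le C\sqrt n,\qquad\|z_s-\Gamma^{s-t_0}z_{t_0}\|\le C\sqrt T.$$
This follows from (3), Doob's inequality on $V_1$ after undoing the rotation, and a union bound for the stable modes.

Choose a unit $h\in V_1$ orthogonal to $z_{t_0}$. Put $h_s=0$ for $s\le t_0$, and $h_s=(s-t_0)\Gamma^{s-t_0}h/\sqrt T$ afterward. Normality gives $h_s\perp\Gamma^{s-t_0}z_{t_0}$. On the event above, $\langle a_s^*,h_s\rangle^2\lesssim T^2/n$.

Let $S=\sum_{t_0\le s<t_0+T}r_s$. For $t$ in the second half of the window, (5) and (6) give $T/p_t\lesssim1+T^3/n+ST/\sqrt n$. Therefore
$$p_t\gtrsim\min\{T,\sqrt n/S\}.\tag{14}$$
Take $T=\lfloor n^{1/3}\rfloor$. Either $S\ge n^{1/6}$, or $p_t\gtrsim n^{1/3}$ throughout the second half. In both cases $\sum_{t_0\le s<t_0+T}\ell_s\gtrsim n^{1/6}$. Summing over $\asymp n^{2/3}$ disjoint windows and applying (7) completes the proof. ∎

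### C. Unstable Systems

Let $\rho>1$, and let $y$ be as in Remark 1. Under Kalman-Polar,
$$\mathbb E m_t^2\lesssim N_t^2,\qquad\mathbb P(m_t\le xN_t)\lesssim x,\qquad\mathbb E p_t+\mathbb E\|\hat z_t-\Gamma^ty\|^2\lesssim N_t.\tag{15}$$
The first two bounds follow from $\|Z_t\|\asymp N_t^2$ and (10). The third follows from $p_{t+L}\lesssim m_t$ and (4).

**Theorem 3.** *Let $\rho>1$. If $\Gamma$ is Oracle-detectable, then $R_n=o(n)$. Otherwise $R_n^*\asymp n$.*

*Proof.* Suppose that $\Gamma$ is Oracle-detectable. We bound the fast modes and the remaining modes separately.

Since $1/p_t+\kappa p_t/m_t^2\gtrsim1/m_t$,
$$m_t\,x^\top G_tx\gtrsim\|x\|^2+\|M(\hat z_t)x\|^2/m_t.$$
Because $M$ is linear in its argument, Definition 1 then gives
$$\|\Pi_Fx\|^2\lesssim\phi_t(y)\,J_t\,m_t\,x^\top G_tx,\qquad J_t=1+\frac{m_t+\|\hat z_t-\Gamma^ty\|^2}{N_t}.$$
By (11), $\|P_{t+L}^{\Pi_F}\|\lesssim1+\phi_t(y)J_tm_t$. By (15), the variables $J_t$, $m_t/N_t$ and $N_t/m_t$ are bounded in probability. Hence $\|P_t^{\Pi_F}\|/m_t\to0$ in probability.

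Now let $\Pi=I-\Pi_F$, if this is nonzero, and fix $\epsilon\in(0,1)$. By (12), from some deterministic time onward the matrices $Y_t=\rho^{-t}P_t^\Pi$ satisfy the hypothesis of Lemma 6 with
$$A=\rho^{-L/2}\Gamma^L|_{\operatorname{range}\Pi},\qquad D_t=\kappa\rho^tp_t/m_t^2,\qquad k=d,\qquad\beta=\epsilon^{2d}.$$
If $\|Y_t\|<\epsilon$, then $\|P_t^\Pi\|/m_t\le\epsilon N_t/m_t$. Over the other blocks up to time $n$, the sum of $\min\{1,\|P_t^\Pi\|/m_t\}^2$ is at most $C\epsilon n+O_\epsilon(1)$. Apply Cauchy–Schwarz, let $n\to\infty$, and then let $\epsilon\to0$. The time average of $\mathbb E\min\{1,\|P_t^\Pi\|/m_t\}$ tends to zero. Since $p_t\lesssim\|P_t^{\Pi_F}\|+\|P_t^\Pi\|$, (13) gives $R_n=o(n)$.

Conversely, suppose that $\Gamma$ is not Oracle-detectable. Then $\phi_t(y)\not\to0$ with positive probability. By (4) and Borel–Cantelli, almost surely $\|\zeta_s\|=O(s^{d+1})$. Also $\|\Gamma^sy\|\asymp N_s$ for $y$ outside a proper subspace, so almost surely $\|z_s\|\asymp N_s$. Fix a state trajectory with these properties. Constants may now depend on the trajectory, but not on the actions.

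For large $t$, take $h$ from Lemma 3 and put $h_s=\Gamma^sh$. By (8), $\langle a_s^*,h_s\rangle^2\lesssim\theta^{t-s}$. Then (5) and (6) yield
$$N_t/p_t\lesssim1+S_t,\qquad S_t=\sum_{1\le s<t}\theta^{t-s}r_s.$$
Thus $\ell_{t-1}\gtrsim1/(1+S_t)$, while $\sum_{t\le n}S_t\lesssim\sum_{t\le n}r_t$. Since $S_t+1/(1+S_t)\ge1$, we conclude that $\sum_{t\le n}\ell_t\gtrsim n$ for every action sequence.

The variable $\Lambda_n=\min_{a_1,\dots,a_n}\sum_{t\le n}\ell_t$ therefore has $\liminf\Lambda_n/n>0$ with positive probability. Lemma 2 gives $R_n^*\gtrsim\mathbb E\Lambda_n$, so Fatou's lemma gives $R_n^*\gtrsim n$. Theorem 1 supplies the matching upper bound. ∎

For normal matrices the condition reduces to counting eigenvalues, and we can determine the exact rate.

**Theorem 4.** *Let $\Gamma$ be normal with $\rho>1$. If $d_\mu\ge2$ for some fast $\mu$, then $R_n\asymp R_n^*\asymp n$. Otherwise*
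$$R_n\asymp R_n^*\asymp\begin{cases}1,&d_{\sqrt\rho}=0,\\ n^{1/4},&d_{\sqrt\rho}=1,\\ n^{1/2},&d_{\sqrt\rho}\ge2.\end{cases}$$

*Proof.* Normality gives
$$\langle\Gamma^jz,\Gamma^jx\rangle=\sum_\mu\mu^{2j}\langle\Pi_\mu z,\Pi_\mu x\rangle.\tag{16}$$
If a fast $\mu$ has $d_\mu\ge2$, then any nonzero $h\in V_\mu$ orthogonal to $y$ satisfies (9), and Theorem 3 applies. From now on, every fast $\mu$ has $d_\mu=1$.

*Lower bounds.* The bound $R_n^*\gtrsim1$ follows from (7). If $d_{\sqrt\rho}\ge1$, take a unit $h\in V_{\sqrt\rho}$, chosen orthogonal to $y$ when $d_{\sqrt\rho}\ge2$. Let $\mathcal B$ be the event
$$\|\Pi_\rho y\|\ge1,\quad\|y\|\le2,\quad|\langle y,h\rangle|\le n^{-1/4},\quad\|\zeta_s\|\le Cs^{d+1}\ \text{ for all }s\ge1.$$
By joint Gaussianity, $\mathbb E[\|\zeta_s\|^2\mid y]\lesssim s^{2d-1}$ whenever $\|y\|\le2$. For large $C$, the last condition thus has conditional probability at least $1/2$. Hence $\mathbb P(\mathcal B)\gtrsim n^{-1/4}$ if $d_{\sqrt\rho}=1$, and $\mathbb P(\mathcal B)\gtrsim1$ if $d_{\sqrt\rho}\ge2$.

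Put $h_s=\Gamma^sh$, so that $\|h_s\|^2=\rho^s$. On $\mathcal B$, after a fixed number of rounds,
$$\|z_s\|\asymp\rho^s,\qquad|\langle a_s^*,h_s\rangle|\lesssim n^{-1/4}+s^{d+1}\rho^{-s/2}.$$
The earlier rounds contribute $O(1)$ to (5). Using (6) for the others gives
$$\rho^t/p_t\lesssim\sqrt n+\sum_{s\le n}r_s\qquad(t\le n+1).$$
Either $\sum_{s\le n}r_s\ge\sqrt n$, or $\ell_t\gtrsim n^{-1/2}$ for all but a bounded number of $t\le n$. So $\sum_{t\le n}\ell_t\gtrsim\sqrt n$ on $\mathcal B$, and (7) gives both lower bounds.

*Upper bounds.* By (16) and the Vandermonde determinant, $\|M(z)x\|\gtrsim|\langle\Pi_\mu z,\Pi_\mu x\rangle|$ for $\mu>0$. Thus (12) applies to $\Pi_\mu$ with
$$q_t^\mu=p_t+\mathbf 1\{d_\mu=1\}\,\|\Pi_\mu\hat z_t\|^2.$$
When $d_\mu=1$, Markov's inequality gives
$$\mathbb P\big(\|\Pi_\mu z_s\|^2\le2q_s^\mu\mid\mathcal F_{s-1}\big)\ge\tfrac12.\tag{17}$$
Write $p_t^\mu=\|P_t^{\Pi_\mu}\|$. Since $p_t\lesssim\sum_\mu p_t^\mu$, we can bound (13) one modulus at a time.

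Call a quantity *negligible* if it is $O(e^{-ct})$ for some $c>0$. Put $b=\|\Pi_\rho y\|$ and fix a small $\epsilon>0$. By (15), $\mathbb E|m_s-b\rho^{s+d}|\lesssim\rho_1^s$ for some $\rho_1<\rho$. So, outside an event of negligible probability,
$$e^{-\epsilon t}\le b\le e^{\epsilon t},\quad m_s\asymp b\rho^s,\quad\|\zeta_s\|\le e^{\epsilon t}\qquad\text{for all }s\in\mathcal T\cap[t/2,t].\tag{18}$$

If $\mu<\sqrt\rho$, then (3) gives $p_t^\mu\lesssim t\max\{1,\mu\}^{2t}$. Hence $p_t^\mu/m_t$ is negligible on (18).

If $\mu>\sqrt\rho$, then (17) gives $\mathbb P(q_s^\mu\le x)\lesssim\sqrt x/\mu^s$. Outside a further event of negligible probability, $q_{t-L}^\mu\ge e^{-\epsilon t}\mu^{2t}$. By (12), $p_t^\mu\lesssim1+m_{t-L}^2/q_{t-L}^\mu$. Since $\mu^2>\rho$, the ratio $p_t^\mu/m_t$ is again negligible.

These moduli contribute $O(1)$ to (13), which settles the case $d_{\sqrt\rho}=0$.

Now let $\mu=\sqrt\rho$ and $g_s=p_s^\mu/(b\rho^s)$. On (18), inequality (12) becomes
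$$g_{s+L}\le\big(g_s^{-1}+\kappa\,q_s^\mu/m_s\big)^{-1}+\text{negligible}.$$
We have $q_s^\mu/m_s\gtrsim g_s$. We also have $q_s^\mu/m_s\ge q_*$, where $q_*$ is the minimum of this ratio over $\mathcal T\cap[t/2,t]$. The first term on the right is therefore at most each of
$$(g_s^{-2}+\kappa)^{-1/2}\qquad\text{and}\qquad(g_s^{-1}+\kappa q_*)^{-1}.$$
Both maps are increasing and 1-Lipschitz in $g_s$. Iterating over $\asymp t$ blocks gives
$$p_t^\mu/m_t\asymp g_t\lesssim\min\{t^{-1/2},(tq_*)^{-1}\}+\text{negligible}.$$
The first entry of the minimum proves $R_n\lesssim\sqrt n$.

Finally, let $d_{\sqrt\rho}=1$. For $x>0$, apply (17) at the first $s\in\mathcal T\cap[t/2,t]$ with $q_s^\mu\le xm_s$. Whether $s$ is this first time is determined by $\mathcal F_{s-1}$. With (4) and (18), this gives
$$\mathbb P(q_*\le x)\le2\,\mathbb P\big(\|\Pi_\mu y\|\le C\sqrt{xb}+e^{\epsilon t}\rho^{-t/4}\big)+\text{negligible}\lesssim\sqrt x+\text{negligible}.$$
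The last step uses that $\Pi_\mu y$ has a bounded density conditionally on $\Pi_\rho y$. Consequently,
$$\mathbb E\min\{t^{-1/2},(tq_*)^{-1}\}\lesssim\int_0^{t^{-1/2}}(tu)^{-1/2}\,du+\text{negligible}\lesssim t^{-3/4}.$$
Summing in (13) gives $R_n\lesssim n^{1/4}$. ∎

The rate $n^{1/4}$ comes from rare trajectories. With probability of order $n^{-1/4}$, the critical mode is too small for the Oracle's actions to reveal it, and the learner must pay order $\sqrt n$.

## VII. Discussion on IDEA and Examples

### A. Performance of IDEA

IDEA [1] maximizes $\langle a,\hat z_t\rangle+u_t(a)$, where
$$u_t(a)=\frac{\|\Gamma P_ta\|}{\sqrt{a^\top P_ta+\sigma^2}}.$$
For orthogonal $\Gamma$, including the random walk $\Gamma=I$, this rule explores too much.

**Theorem 5.** *If $\Gamma$ is orthogonal, then IDEA has regret $\gtrsim n$, whereas $R_n^*\asymp n^{5/6}$.*

*Proof.* The covariance recursion gives $p_{t+1}=p_t+\operatorname{tr}Q-u_t(a_t)^2$. Hence $\sum_{t\le n}u_t(a_t)^2\lesssim n$.

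Let $v$ be a unit top eigenvector of $P_t$ with $\langle v,\hat z_t\rangle\ge0$, and put $\delta=(1+\|\hat z_t\|)^{-1/2}$. Let $a'$ be the normalization of $\hat z_t/\|\hat z_t\|+\delta v$, or $a'=v$ if $\hat z_t=0$. Then
$$\langle a',v\rangle\ge\delta/2,\qquad\langle a',\hat z_t\rangle\ge\|\hat z_t\|-2.$$
The selection rule therefore implies $u_t(a')\le u_t(a_t)+2$. Since $a'^\top P_ta'\le\|P_ta'\|$, we also have
$$u_t(a')^2\ge\|P_ta'\|-\sigma^2\ge\delta\|P_t\|/2-\sigma^2.$$
It follows that $p_t\lesssim(1+\|\hat z_t\|)^{1/2}(1+u_t(a_t)^2)$. Using $\mathbb E\|\hat z_t\|^2\lesssim t$ and Cauchy–Schwarz,
$$\sum_{t\le n}\mathbb E\sqrt{p_t}\lesssim n^{9/8}.\tag{19}$$

Suppose that the regret is at most $\epsilon n$, with $\epsilon$ fixed and $n$ large. Place $\asymp n/T$ disjoint windows of length $T=\lceil\epsilon^{-1/2}n^{1/4}\rceil$ in $[n/2,n]$. At least half of them have $\mathbb ES\lesssim\epsilon T$. In each such window, Markov's inequality and (14) give $p_t\gtrsim\epsilon^{-1/2}n^{1/4}$ throughout the second half, with probability at least $1/2$. The left side of (19) is then $\gtrsim\epsilon^{-1/4}n^{9/8}$, a contradiction for small $\epsilon$. The value of $R_n^*$ comes from Theorem 2. ∎

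### B. Examples

The optimal rate is not monotone in the eigenvalues. For $\Gamma=\operatorname{diag}(4,\mu)$, regret is bounded for $0\le\mu<2$, of order $n^{1/4}$ at $\mu=2$, bounded again for $2<\mu<4$, and linear at $\mu=4$. For $\Gamma=\operatorname{diag}(4,\mu,\mu)$, it is bounded for $0\le\mu<2$, of order $\sqrt n$ at $\mu=2$, and linear for $\mu>2$.

Without normality, the eigenvalues do not decide the answer. The matrix
$$\Gamma=\begin{pmatrix}4&1\\0&-4\end{pmatrix}$$
satisfies $\Gamma^2=16I$. Condition (9) then requires a nonzero $h$ orthogonal to both $y$ and $\Gamma^\top\Gamma y$, which is impossible for almost every $y$. Its optimal regret is therefore sublinear, while that of the similar matrix $\operatorname{diag}(4,-4)$ is linear.

## VIII. Conclusion

We characterized the state matrices for which a linear bandit on the sphere, driven by a known LGDS, admits sublinear regret against the Oracle. They are the matrices of spectral radius one together with the unstable Oracle-detectable matrices. Kalman-Polar has sublinear regret whenever any policy does, and it attains the optimal order for every normal matrix and almost every unstable matrix.

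The constants depend on the system, and the results use the curvature of the full sphere. We have not determined the exact sublinear order for the remaining non-normal matrices, nor the rates for finite action sets.
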